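# Competing with Optimal Brain Surgeon Is as Hard as Finding a 4-Clique

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal Brain Surgeon (OBS) prunes a layer greedily and refits a row's surviving weights after every removal. SparseGPT substitutes a cheaper procedure, which can be executed in matrix multiplication time. We ask whether any algorithm of that speed can guarantee the reconstruction error of OBS. On a $d\times d$ layer with condition number $\kappa$, magnitude pruning is within a factor $\kappa$ of OBS in every row. We prove that improving this factor to $\kappa/\Delta$, for a fixed function $\Delta=d^{o(1)}$, is as hard as detecting a 4-clique on $d^{1-o(1)}$ vertices. The competing algorithm may return any masks, and may fall slightly short of the required sparsity. The result also holds for 2-of-4 masks. For the total error of a layer under a global budget, it holds with factor $\kappa/(d\Delta)$, and hence for every polynomial factor. Such guarantees are therefore impossible at SparseGPT's exponent unless 4-cliques can be found in matrix multiplication time. In the other direction, we execute OBS on a whole layer, under the usual damping and to inverse-polynomial tolerance, in time $O_\varepsilon(d^{\omega+1+\varepsilon})$. The reduction makes OBS find a clique and then write a fault-tolerant certificate into its mask. Every mask of comparable error must contain such a certificate.

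## 1 Introduction

A pruning algorithm is useful for the error it achieves. Optimal Brain Surgeon [13] is the classical second-order benchmark for that error. It repeatedly removes the weight whose removal costs least after all other weights have been refitted. Frantar, Singh, and Alistarh [11] execute it on a $d\times d$ layer in $O(d^4)$ operations. The expense arises because the rows choose different masks, so each row maintains the inverse of a different submatrix of the Hessian. SparseGPT [10] avoids these inverses by imposing a common column order and compensating only in later columns.

Improving on [17], Li [16] executes the SparseGPT procedure in
$$O_\varepsilon(d^{\omega+\varepsilon})\tag{1}$$
operations and shows that this exponent is optimal. Here $\omega$ is the matrix-multiplication exponent. The bound $\omega<2.371177$ of [7] has been followed by preprints proving $\omega\le 9/4$ [20] and $\omega(2,1,1)\le25/8$ [22].

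That result determines the cost of one procedure. It leaves open whether the guarantee of OBS had to be given up to reach that cost. A lower bound for executing OBS would not settle this question, because another algorithm might find different masks that are equally good. We prove a lower bound that applies to all such algorithms.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm. For a $d\times d$ matrix $H\succ0$, put
$$\kappa(H)=\frac{\lambda_{\max}(H)}{\lambda_{\min}(H)},\qquad \chi(H)=\frac{\operatorname{tr}H}{d\,\lambda_{\min}(H)}\le\kappa(H).$$
The exponent of an $n^\alpha\times n$ by $n\times n$ product is $\omega(\alpha,1,1)$. Algorithms run on a randomized word RAM with logarithmic word size. We let $c_4$ be the infimal exponent for detecting a 4-clique in an $n$-vertex graph in this model.

### 1.1 The problem and the main result

The input consists of weights $W\in\mathbb Z^{d\times d}$, calibration $X\in\mathbb Z^{d\times O(d)}$, and an integer damping $\lambda\ge0$, all with $O(\log d)$-bit entries. We require $H=XX^\top+\lambda I\succ0$. If a set $E$ of coordinates is removed from a row $w$ and the others are refitted, the resulting loss is
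$$L_w(E)=\min\{x^\top Hx:\ x_E=w_E\}.\tag{2}$$
We call $E$ a *mask*. The *saliency* of $j\notin E$ is $L_w(E\cup\{j\})-L_w(E)$.

**Definition 1.1 (Competing with OBS).** A *run with tolerance $\tau\ge0$* starts from empty masks and repeatedly removes a weight whose saliency is within $\tau$ of the minimum.

1. Under a *row budget* $k$, each row is processed separately for $k$ steps. Masks $(E_i)$ are *$K$-competitive* if every $|E_i|\ge k$ and, for some run, every row has at most $K$ times its loss in that run.
2. Under a *layer budget* $k$, the minimum ranges over the whole layer, and there are $k$ steps in total. Masks are *$K$-competitive* if $\sum_i|E_i|\ge k$ and their total loss is at most $K$ times that of some run.

Tolerance zero gives exact OBS, with arbitrary tie-breaking. A positive tolerance makes competing easier.

For example, take one row $w=(2,-2,3)$, budget two, and
$$x^\top Hx=x_1^2+x_2^2+x_3^2+100(x_1-x_2)^2 .$$
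Removing the two smallest weights costs $1608$. OBS removes one of them, finds that the other has become expensive, and removes the third weight. Its loss is below $17$.

**Theorem 1.2 (The cost of competing with OBS).** *There is a function $\Delta(d)=2^{O(\sqrt{\log d}\,\log\log d)}$ for which the following hold.*

(i) *Removing the weights of smallest magnitude is $\kappa(H)$-competitive under either budget, and takes time $O(d^2\log d)$.*

(ii) *Let $0\le\tau\le1$ and $\sigma\ge2$. Let $K=K(d)$ be a polynomially bounded positive integer, computable in time $O(d)$. Suppose that an $O(d^\sigma)$-time algorithm returns $K$-competitive masks, with probability at least $2/3$, in one of these settings:*

- *row budget $d/2$, on all inputs with $\kappa(H)\le K\Delta$;*
- *a given layer budget, on all inputs with $\kappa(H)\le Kd\Delta$.*

*Then $c_4\le\sigma$. This remains true if the algorithm may fall short of the budget by $d/\Delta$ removals.*

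(iii) *Fix $c\ge0$. Given a bound $\chi(H)\le\chi\le d^{O(1)}$, a run with tolerance $d^{-c}$ can be computed under either budget, with high probability, in time $O_\varepsilon(\chi\, d^{\omega+1+\varepsilon})$.*

Part (i) is elementary. It shows that the row-budget threshold in part (ii) is sharp up to $d^{o(1)}$. The factor $\kappa$ is available without reading the calibration, while the factor $\kappa/\Delta$ requires 4-clique time. For $K=d^{o(1)}$ and inverse-polynomial tolerance, the exponent of this row-budget problem lies between $c_4$ and $\omega+1$.

The reduction is unconditional. To separate the problem from (1), one needs only $c_4>\omega$. The algorithm of Eisenbrand and Grandoni [8] gives $c_4\le\omega(2,1,1)$, and we know of no 4-clique algorithm with exponent below three. A competitor as fast as SparseGPT would give exponent at most $9/4$. We do not assume the $k$-Clique Hypothesis, whose refutation has recently been reported; see [6, Section 1.3].

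The customary damping, one percent of the mean diagonal of $XX^\top$, gives $\chi(H)\le101$ for every calibration. Part (iii) then has exponent $\omega+1\le13/4$.

### 1.2 How the bounds arise

The upper bound stores only the diagonal of each row's inverse. It obtains the other quantities needed in a step by coordinate descent. All rows use the same random coordinate sequence, so their updates can be batched by the recursion of [16].

The lower bound starts from a perturbation of the identity. Once a row has removed the non-neighbors of a vertex $i$, the diagonal of its inverse Hessian contains triangle counts in the neighborhood of $i$. The next greedy choices therefore locate a 4-clique. These choices have a negligible effect on the loss, and a competitor could ignore them.

To prevent this, we make the choices start a computation. A pair of coordinates like those in the example represents a Boolean wire: one of the two can be removed cheaply, but not both. Very weak couplings make OBS evaluate a circuit on these wires. Strong couplings check the result. The checks are delayed until the circuit is complete, and the last group of checks is cheap to remove only if the circuit accepts.

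A competitor with a large loss allowance can violate many checks. It can also leave some wires unremoved and assign them large real values. We therefore need a verifier that tolerates many faults of unbounded size, while its matrix has small operator norm. Constructing it with $n^{1+o(1)}$ wires gives the sharp dependence on $\kappa$.

### 1.3 Relation to earlier work

Li [16] is our starting point. We use that paper's recursive schedule, its explicit triangular calibration, and its method of forcing decisions with sentinel weights. Its lower bound concerns exact numerical output, on instances whose masks are known in advance. Ours concerns any sufficiently good mask.

Hardness results for sparse regression usually compare an algorithm with the optimum [9, 12]. Lin, Mirrokni, and Woodruff [18] obtain a conditional condition-number barrier for support size in that setting. Such results do not separate faster algorithms from a polynomial-time benchmark. There are also lower bounds for *executing* greedy procedures, by circuit simulation [3] and by fine-grained reductions [5]. We know of no earlier lower bound for matching the error of OBS. Robust verification was introduced to hardness of approximation in P by [1]. Our verifier uses low-degree extensions [4] and the small-ball method [14], and the final reduction uses isolation in the style of [23].

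For the upper bound, applying a dynamic inverse [24] separately to each row gives exponent $7/2$ with the bounds of [22]. The data structure of [2] lowers this to $3.4999$. Those are exact arithmetic algorithms for arbitrary $H$. Ours is faster under damping and accounts for word size, but has a tolerance. Its convergence estimate is due to Leventhal and Lewis [15]. Running an iterative solver on all masked rows together is also established practice [19].

## 2 A Gaussian description of saliency

Fix a row $w$ and a mask $E$ with complement $S$. Let $\mu(E)$ be the minimizer in (2), and let $v_j(E)=[(H_{SS})^{-1}]_{jj}$ for $j\in S$. We call $|w_j-\mu_j(E)|$ the *residual* of $j$, and define its *distance* by
$$D_j(E)=\frac{|w_j-\mu_j(E)|}{\sqrt{v_j(E)}} .$$
The vector $\mu(E)$ is $H$-orthogonal to all vectors vanishing on $E$. Minimizing over those vectors, with coordinate $j$ prescribed, gives
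$$L_w(E\cup\{j\})-L_w(E)=D_j(E)^2=\bigl\|H^{1/2}\bigl(\mu(E\cup\{j\})-\mu(E)\bigr)\bigr\|^2 .\tag{3}$$
Thus OBS removes a coordinate of least distance.

If $x$ is a centered Gaussian vector with covariance $H^{-1}$, then $\mu_j(E)$ and $v_j(E)$ are the mean and variance of $x_j$ given $x_E=w_E$. We use this description to calculate with these deterministic quantities. In particular, enlarging $E$ never increases the variance of a linear form.

Finally, (2) gives
$$\lambda_{\min}(H)\|w_E\|^2\le L_w(E)\le\lambda_{\max}(H)\|w_E\|^2 .\tag{4}$$
Magnitude pruning minimizes $\|w_E\|^2$ under a row budget, and its sum over rows under a layer budget. This proves Theorem 1.2(i).

## 3 Shared sweeps execute the greedy order

### 3.1 Solving all masked systems together

**Lemma 3.1 (Masked systems).** *Fix $\alpha,c\ge1$, and suppose $\chi(H)\le\chi\le d^{O(1)}$. Given $m=\lceil d^\alpha\rceil$ pairs $(S,b)$, where $b$ has $O(\log d)$-bit integer entries, all vectors $(H_{SS})^{-1}b_S$ can be computed to error $d^{-c}$, with probability $1-d^{-c}$, in time $O_\varepsilon(\chi\,d^{\omega(\alpha,1,1)+\varepsilon})$.*

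*Proof.* Consider one system, with solution $y^*$ extended by zeros. Start at $y=0$. In each step draw $j$ with probability $H_{jj}/\operatorname{tr}H$. If $j\in S$, add to $y_j$ the multiple of $\delta$ nearest to $r_j/H_{jj}$, where $r=b-Hy$.

Let $\Phi=(y-y^*)^\top H(y-y^*)$. The unrounded update decreases $\Phi$ by $r_j^2/H_{jj}$, and rounding adds at most $\|H\|\delta^2$. Since $\|r_S\|^2\ge\lambda_{\min}(H)\Phi$,
$$\mathbb E[\Phi_{\rm new}\mid y]\le\Bigl(1-\frac1{\chi d}\Bigr)\Phi+\|H\|\delta^2 .$$
Integrality gives $\lambda_{\min}(H)\ge1/\chi$. Take a sufficiently small inverse-polynomial $\delta$ and $O(\chi d\log d)$ steps. Markov's inequality and a union bound give the accuracy claim, even when all systems use the same draws. On every outcome $\Phi$ stays polynomially bounded, so all numbers have $O(\log d)$ bits.

Divide the draws into sweeps $j_1,\dots,j_d$. One matrix product gives all vectors $r$ at the start of a sweep. If $e_s\in\mathbb R^m$ lists the increments at step $s$, the correction needed at step $t$ is $\sum_{s<t}e_sH_{j_sj_t}$. Following [16], execute the first half of the sweep recursively, send its corrections to the second half by one product, and execute the second half.

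At a node of width $s$, divide the $m$ rows into blocks of $\lceil s^\alpha\rceil$. The product takes $O(ms^p)$ operations, where $p=\omega(\alpha,1,1)+\varepsilon-\alpha>1$. The geometric sum over the recursion is $O(md^p)$. All products are computed exactly, after clearing denominators. There are $O(\chi\log d)$ sweeps, and logarithmic factors are absorbed by adjusting $\varepsilon$. $\square$

### 3.2 Following the run

*Proof of Theorem 1.2(iii).* For each row maintain its surviving set $S$ and estimates of the $v_j$. One application of Lemma 3.1 with $\alpha=1$ approximates $H^{-1}$ and initializes these estimates.

Each round uses two further applications. The first gives every refitted row $(H_{SS})^{-1}(Hw)_S$, whose absolute entries are the residuals. Each row then chooses a coordinate $p$ of least estimated saliency. The second gives $y=(H_{SS})^{-1}\mathbf 1_p$ for every row, where $\mathbf 1_p$ is a coordinate vector. Delete $p$ from $S$ and apply the Schur-complement update
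$$v_j\leftarrow v_j-y_j^2/y_p .$$
All exact quantities are polynomially bounded, and the denominators $v_j,y_p$ are at least $1/\|H\|$. Each solve starts afresh from $H$, so the errors in $v_j$ accumulate only additively. Sufficient inverse-polynomial accuracy makes every saliency correct to within $d^{-c}/2$.

There are at most $d$ rounds. For a layer budget, finish every row, and merge the sequences by repeatedly taking the next removal of least estimated saliency. $\square$

## 4 A clique test that tolerates faults

Let $G$ be the adjacency matrix of a simple graph on $V=\mathbb F_2^\ell$, where $n=2^\ell$ is sufficiently large. A *wire* is a coordinate of a string in $\{\pm1\}^N$, with $+1$ representing the bit one. A *check* is a linear equation $\langle m_j,z\rangle=h_j$.

**Lemma 4.1 (The verifier).** *There are integers $\Lambda=2^{O(\sqrt\ell\log\ell)}$ and $N,J\le\Lambda n$, depending only on $n$ and with $\Lambda\to\infty$, such that the following can be constructed in time $n^{2+o(1)}$ with probability at least $1/2$. There are $J$ structural checks, and $n$ copies of an acceptance check $\langle m_*,z\rangle=1$.*

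(a) *The first $4\ell$ wires encode a tuple $\mathbf a=(a_0,a_1,a_2,a_3)\in V^4$. Each later wire $g$ has an affine function $f_g$ of earlier wires. The rule $z_g=\operatorname{sign}f_g(z)$ defines an honest string $z^{\mathbf a}$, and $|f_g(z^{\mathbf a})|\ge1$.*

(b) *Every honest string satisfies the structural checks. The value $\langle m_*,z^{\mathbf a}\rangle$ is $1$ if $\mathbf a$ is a clique, and $-1$ otherwise.*

(c) *The matrix $M$ of all $J+n$ checks has $\|M\|\le\Lambda$. If $\hat z$ is a prefix of an honest string followed by zeros, then $|h_j-\langle m_j,\hat z\rangle|\le\Lambda$ for every check. All coefficients of the checks and of the $f_g$ are polynomially bounded rationals with a polynomially bounded common denominator.*

(d) *There is a map $\operatorname{dec}:\{\pm1\}^N\to V^4$, computable in time $O(N)$, with the following property. For $z\in\{\pm1\}^N$ and $s\in\mathbb R^N$, a fault is a wire with $|s_g-z_g|>1/\Lambda$, or a structural check with $|\langle m_j,s\rangle-h_j|>1/\Lambda$. If there are at most $n$ faults and $\operatorname{dec}(z)$ is not a clique, then $\langle m_*,s\rangle\le0$.*

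The rest of this section proves the lemma.

### 4.1 Encoding the adjacency rows

Set $\rho=\lceil\sqrt\ell\rceil$, and let $Q$ be the least power of two that is at least $4\rho2^\rho$. The points of $\mathbb F_Q^\rho$ are called *positions*. Their number $\Pi=Q^\rho$ satisfies
$$(4\rho)^\rho n\le\Pi\le n\,2^{O(\sqrt\ell\log\ell)},\qquad n\ell=o(\Pi/Q).\tag{5}$$
The nonzero positions are partitioned by the lines through the origin. There are at least $\Pi/Q$ such lines.

Choose an $\mathbb F_2$-subspace $U\subset\mathbb F_Q$ of size $2^\rho$, and embed $V$ linearly in $U^\rho$. Let $e_1,\dots,e_\ell$ be the images of its basis vectors. For each $a\in V$, interpolate a polynomial $p_a$ of individual degrees below $2^\rho$ with $p_a(b)=G_{ab}$ on $V$. Apply an $\mathbb F_2$-linear map $\mathbb F_Q\to\mathbb F_2$ that fixes $1$ to the value $p_a(y)$, and call the resulting bit $C_a(y)$. The total degree of $p_a$ is below $Q-1$, so its sum over an affine line is zero. Hence
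$$G_{ab}=\bigoplus_{t\in\mathbb F_Q\setminus\{0\}}C_a(b+ty)\qquad(y\ne0).\tag{6}$$

We use three $\Pi\times n$ sign matrices. Let $T^1$ be uniformly random. Define $T^2$ so that the XOR of the bits $T^1_{ya}$ and $T^2_{ya}$ is $C_a(y)$. Then $T^2$, considered alone, is also uniformly random. For $T^0$, identify $V$ with the field of order $n$. At each position $y$, choose an independent uniform polynomial of degree at most three over this field, and let $T^0_{ya}$ be the first bit of its value at $a$.

With probability $1-o(1)$,
$$\|T^r\|^2\le2\Pi\quad(r=0,1,2),\tag{7}$$
$$\#\{y:\ |(T^0\alpha)_y|\ge\|\alpha\|/2\}\ge\Pi/8\quad\text{for every }\alpha\in\mathbb R^n.\tag{8}$$
For (7), the rows of each matrix are independent, with identity covariance and squared norm $n$. The matrix Chernoff inequality [21, Theorem 1.1] bounds each failure probability by $n(e/4)^{\Pi/n}$.

For (8), the entries in a row of $T^0$ are four-wise independent. For a unit vector $\alpha$, the variable $(T^0\alpha)_y$ therefore has second moment one and fourth moment at most three. By the Paley–Zygmund inequality, its magnitude is at least $1/2$ with probability at least $3/16$. These events are unions of two halfspaces, a class of VC dimension $O(n)$. For such a class, the Vapnik–Chervonenkis theorem [25] states that frequencies in $\Pi$ independent samples converge uniformly to probabilities as $\Pi/n\to\infty$. This gives (8). From now on assume (7) and (8).

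### 4.2 Wires and checks

Our only gate is a half adder. Its inputs $x,x'$ are wires, negated wires, or constants. It produces a carry wire $c$ and then a sum wire $b$, with
$$f_c=x+x'-1,\qquad f_b=x+x'-2c-1 .$$
Its check is $x+x'=b+2c+1$, which determines both outputs among signs. These gates compute AND and XOR, so they simulate Boolean circuits with constant overhead. Create the wires in the following order.

1. *Addresses.* After the input wires, create for each $p\in\{0,1,2,3\}$ a block of $n$ wires with honest values $(-1)^{\langle a_p,c\rangle}$, listed in binary order of $c\in V$. They are copied from auxiliary gates on the inputs. These wires and gates have no checks of their own. For any real assignment $s$, define
$$\alpha^p_a=\frac1n\sum_{c\in V}(-1)^{\langle a,c\rangle}s_{p,c}.$$
This linear map has norm $n^{-1/2}$. On an honest string, $\alpha^p=\mathbf 1_{a_p}$.

2. *Copies.* Each position receives a copy of each input bit. Its check equates it to the average of all $\Pi$ copies of that bit.

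3. *Address tests.* At each position $y$ and for each $p$, a circuit of a fixed size $\ell^{O(1)}$ computes $T^0_{y,a_p}$ from the local copies. A further check equates its output to $(T^0\alpha^p)_y$.

4. *Lookups.* For each $y$, $p$, and $r\in\{1,2\}$, create a wire with $f_g=(T^r\alpha^p)_y$. Its check equates it to that linear form.

5. *Shifts.* For each pair $p<p'$ and each position $y$, gates compute the XOR $Y_0(y)$ of the two lookups for $p$. For $t=1,\dots,\ell$, a multiplexer at $y$ computes
$$Y_t(y)=Y_{t-1}(y+b_te_t),$$
where $b_t$ is the local copy of bit $t$ of $a_{p'}$. On an honest string, $Y_\ell(y)=C_{a_p}(a_{p'}+y)$.

6. *Outputs.* For each line through the origin and each of the six pairs, gates compute the XOR of $Y_\ell$ over the nonzero points of the line. The AND of the six results is the line's output. A check equates it to the average of all line outputs.

These are the structural checks. Let $\langle m_*,\cdot\rangle$ be the average of the line outputs. Parts (a) and (b) follow from the construction and (6).

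To bound $\|M\|$, split it into four parts. The local terms have $O(1)$ bounded entries per row and $\ell^{O(1)}$ per column. The averaging terms have norm one. The terms involving $T^r\alpha^p$ have norm $O(\sqrt{\Pi/n})$ by (7). The acceptance rows have norm at most one, because there are more than $n$ lines.

For the prefix bound, only the terms $(T^r\alpha^p)_y$ can exceed a constant. A prefix of an address block is a disjoint union of at most $\ell$ aligned dyadic intervals. An interval of length $2^j$ contributes $\pm2^j/n$ to exactly $n/2^j$ coordinates of $\alpha^p$, and zero to the others. Thus $\|\alpha^p\|_1\le\ell$ and $|(T^r\alpha^p)_y|\le\ell$.

There are $\Pi\ell^{O(1)}$ wires and checks. We can therefore choose $\Lambda\ge Q$ of the stated size so that (c) holds. Interpolation and evaluation, one variable at a time, cost $\Pi Q^{O(1)}$ per vertex. Each dense row of $M$ requires at most one Walsh–Hadamard transform. The construction takes time $n^{2+o(1)}$.

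### 4.3 Decoding in the presence of faults

Define $\operatorname{dec}(z)$ by taking the majority among the copies of each input bit. Suppose that $(z,s)$ has at most $n$ faults. Put $\mathbf a=\operatorname{dec}(z)$, and call a wire *wrong* if $z_g\ne z_g^{\mathbf a}$.

A *site* is a position or a line. Call it *spoiled* if there is a fault in one of its checks, in a wire it creates, or in a wire its gates read. A wire is read by the gates of at most one site other than its own. The wires of step 1 belong to no site and are read by no site's gates. Hence at most $2n$ sites are spoiled.

At an unspoiled position, the sign of each copy is within $2/\Lambda$ of the corresponding average in $s$. All these copies agree, so they equal the majority. At any unspoiled site, each gate equation holds for $z$ to within $6/\Lambda<1$. By integrality it holds exactly.

The address tests now give
$$\bigl|\bigl(T^0(\alpha^p-\mathbf 1_{a_p})\bigr)_y\bigr|\le2/\Lambda$$
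at every unspoiled position, where $\alpha^p$ is evaluated at $s$. Since $2n<\Pi/8$, property (8) implies
$$\|\alpha^p-\mathbf 1_{a_p}\|\le4/\Lambda .$$
This step requires no bound on the values of faulty wires.

A wrong lookup at an unspoiled position forces $|(T^r(\alpha^p-\mathbf 1_{a_p}))_y|\ge1$. By (7), there are at most $32\Pi/\Lambda^2$ such lookups for each $p,r$. Thus each array $Y_0$ has at most $2n+64\Pi/\Lambda^2$ wrong entries. At unspoiled positions, each later layer applies the same translation to the previous array. Translation is a bijection, so each layer adds at most $2n$ wrong entries.

Consequently, the number of lines that are spoiled or read a wrong entry of $Y_\ell$ is at most
$$2n+6\bigl(2n(\ell+1)+64\Pi/\Lambda^2\bigr)=o(\Pi/Q),$$
by (5) and $\Lambda\ge Q$. Some unspoiled line therefore has the honest output. If $\mathbf a$ is not a clique, its output check gives $\langle m_*,s\rangle\le-1+2/\Lambda\le0$. This proves (d), and completes the proof of Lemma 4.1. $\square$

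## 5 Cliques inside greedy pruning

Fix a verifier and three nonempty sets $V_1,V_2,V_3\subseteq V$. We construct a layer whose rows are labelled by vertices. Row $i$ searches for a clique in $\{i\}\times V_1\times V_2\times V_3$.

### 5.1 The layer

Choose rationals $\gamma,\theta$ with
$$\theta^2=1+\gamma^2,\qquad n^{-O(1)}\le\gamma\le\frac1{100\Lambda^3}.$$
We use $\gamma=2t/(t^2-1)$ and $\theta=(t^2+1)/(t^2-1)$ for an integer $t$ specified in Section 6. Put $d=12\Lambda n$ and $R=10\Lambda$. A weight is *locked* if it equals $d/\gamma$.

We also use a small parameter $u$. The notation $O^*(\cdot)$ hides a polynomial in $n$ that does not depend on $u$. We take $u=n^{-C}$ for a sufficiently large integer constant $C$.

The Hessian is specified by a triangular system with one equation per coordinate. In each equation, $\xi$ denotes a new variable. The system defines an invertible linear map $x\mapsto\xi=X^\top x$. We use this $X$ as calibration, with $\lambda=0$, so that
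$$x^\top Hx=\sum\xi^2 .\tag{9}$$
In the description of Section 2, the $\xi$ are independent standard Gaussians.

**Search modules.** There is a separate module for each $p\in\{1,2,3\}$. Let $V',V''$ be disjoint copies of the other two sets. For each $b\in V'\sqcup V''$, introduce two *relays*:
$$r'_b=\xi,\qquad r_b=\begin{cases}\xi,&b\in V',\\[2pt] \xi+u^5\sum_{c\in V'}G_{bc}r_c,&b\in V''.\end{cases}$$
In row $i$, both weights are locked if $b$ is adjacent to $i$, and zero otherwise. Order $V_p$, and introduce a *probe* for each $a\in V_p$:
$$\pi_a=\xi-u^8\sum_{a'<a}\pi_{a'}+u^5\sum_{b\in V'\sqcup V''}\bigl(G_{ab}r_b+(1-G_{ab})r'_b\bigr).\tag{10}$$
Its weight is $\theta\bigl(1+(1-G_{ia})u^{10}\bigr)$.

**Wires and checks.** We extend the functions $f_g$ to the input wires. For a bit of $a_0$, let $f_g$ be the constant sign of that bit of $i$. For a bit of $a_p$ with $p\ge1$, let $f_g=\sum_{a\in V_p}\pm\pi_a$, where the sign is that bit of $a$. On the other wires, evaluate $f_g$ at the state coordinates $s$ below. In all cases the linear part $f_g-f_g(0)$ is independent of the row.

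| Coordinate | Equation | Weight |
|---|---|---|
| state of wire $g$ | $s_g=\xi+u^{10}\bigl(f_g-f_g(0)\bigr)$ | locked |
| two literals of wire $g$ | $s_g^\pm=s_g+\gamma\xi$ | $\pm\theta^2(1+gu^9)-u^{10}f_g(0)$ |
| anchor of check $j$ | $A_j=\xi$ | $R$ |
| test of check $j$ | $B_j=A_j+\langle m_j,s\rangle+\gamma\xi$ | $R+h_j$ |

Here $1\le g\le N$, and $j$ ranges over all $J+n$ checks.

**Padding.** There are at most $6\Lambda n$ coordinates so far. Pair the two literals of each wire. Pair every other coordinate with a new isolated coordinate $x=\xi$, whose weight is zero if its partner is locked, and locked otherwise. Add isolated pairs with one zero and one locked weight until the width is $d$. Every pair other than a literal pair now has exactly one unlocked weight. Repeat rows to make the layer square.

At $u=0$, the equations give $\|X\|\le(\Lambda+O(1))/\gamma$ and $\|X^{-1}\|\le\Lambda+O(1)$. For our choice of $u$, it follows that
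$$\|H^{-1}\|\le4\Lambda^2,\qquad \kappa(H)\le16\Lambda^4/\gamma^2 .\tag{11}$$
All weights, all principal submatrices of $H$, and their inverses are therefore polynomially bounded. We will use the following consequence of the formula for differentiating an inverse.

**Perturbation principle.** For any fixed mask, changing the coefficients and weights by $O^*(u^a)$ changes every mean, variance, and distance by $O^*(u^a)$.

### 5.2 Triangle counts in the probes

Fix a row $i$ and a module. Let $\nu$ be the number of elements of $V'\sqcup V''$ adjacent to $i$. Let $t_a$ count the pairs $(b,c)\in V'\times V''$ of neighbors of $i$ for which $a,b,c$ form a triangle.

**Lemma 5.1 (The first probe).** *After exactly the zero weights have been removed, probe $a$ has distance*
$$\theta\Bigl(1+\bigl(1-G_{ia}-\tfrac\nu2\bigr)u^{10}-t_au^{15}\Bigr)+O^*(u^{16}).\tag{12}$$
*After one probe of the module has also been removed, its other probes have distance $\theta(1+u^8)+O^*(u^{10})$.*

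*Proof.* The relays have covariance $I+u^5\Gamma+O^*(u^{10})$. Here $\Gamma$ is the adjacency matrix between $V'$ and $V''$ on the unprimed relays, and is zero elsewhere. Conditioning on the removed relays changes the covariance of the others by $O^*(u^{10})$.

Each surviving index $b$ contributes exactly one relay to the last sum in (10). That sum therefore has variance $\nu+2t_au^5+O^*(u^{10})$. Solving the triangular equations (10) gives
$$\operatorname{Var}\pi_a=1+\nu u^{10}+2t_au^{15}+O^*(u^{16}),\qquad \operatorname{Cov}(\pi_a,\pi_{a'})=-u^8+O^*(u^{10})\quad(a\ne a').$$
All means are zero, which proves (12). Conditioning on one probe moves the mean of each other probe to $-\theta u^8+O^*(u^{10})$, and leaves its variance equal to $1+O^*(u^{10})$. $\square$

### 5.3 Forcing the whole run

We consider runs with tolerance at most $u^{32}$. Such a run always selects a distance within $u^{16}$ of the minimum.

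**Lemma 5.2 (The greedy trajectory).** *Every run on row $i$ selects a tuple $\mathbf a\in\{i\}\times V_1\times V_2\times V_3$. Its first $d/2$ steps if $\mathbf a$ is a clique, and its first $d/2-n$ steps otherwise, have distance at most $R+1$. After these steps, every remaining distance exceeds $2R$. If the product set contains exactly one clique, then $\mathbf a$ is that clique.*

*Proof.* We follow the run by induction. During the claimed steps, the loss is at most
$$\tfrac d2(R+1)^2\le61\Lambda^2d .\tag{13}$$
By (11), $\|\mu\|\le16\Lambda^2\sqrt d$. Every locked coordinate consequently has distance at least $d/(4\gamma\Lambda)>2R$, and can be disregarded.

*Zero weights.* These have distance zero, and their removal leaves all means zero. Every other distance is at least $1/(4\Lambda)$. They are therefore removed first.

Next consider a mask consisting of the zeros, some probes, and the literals of a prefix of an honest string. At $u=0$, the mean of $s$ is the zero-padded prefix $\hat z$. A decided state has variance $\gamma^2/\theta^2$. Its rejected literal has residual at least $2$ and variance at most $2\gamma^2$, and hence distance at least $\sqrt2/\gamma$. Anchors have distance $R$. Tests have distance at least $(R-\Lambda)/(2\Lambda)>4$, by Lemma 4.1(c) and (11). Remaining probes and undecided literals have distance $\theta<2$. By the perturbation principle, only these last two classes compete until they are exhausted.

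Suppose that exactly the wires before $g_0$ are decided. For $g\ge g_0$, the new variables $\xi$ in $s_g$ and $s_g^\pm$ are independent of the removed coordinates and of the arguments of $f_g$. The literals of $g$ thus have distances
$$\theta(1+gu^9)\mp\frac{u^{10}}\theta f_g(\mu)+O^*(u^{20}).\tag{14}$$

*Search.* A probe in an untouched module has distance $\theta+O^*(u^{10})$. This is smaller than (14), and smaller than the distance of a second probe in any module. The modules are independent, so the run removes one probe $a_p$ from each. If there is a unique clique, its vertex in $V_p$ is the only neighbor of $i$ in $V_p$ with $t_a>0$. Equation (12) forces this choice, with margin at least $u^{15}/2$.

*Evaluation.* Deleting the terms of order $u^{10}$ from the state equations makes the wires independent of the probes. While literals are being removed, the remaining probes therefore stay at distance $\theta(1+u^8)+O^*(u^{10})$. This exceeds every value in (14).

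The terms $gu^9$ make the run decide the wires in increasing order. Within a wire it chooses the sign of $f_g(\mu)$. Up to $O^*(u)$, each decided state has mean equal to its chosen sign, each removed probe has mean $\theta$, and each other probe has mean zero. The input wires thus receive the bits of $\mathbf a=(i,a_1,a_2,a_3)$. By Lemma 4.1(a), the later wires receive the values of $z^{\mathbf a}$. Each choice has margin at least $u^{10}$. The remaining probes are then removed.

*Checks.* We calculate this phase at $u=0$. Every comparison below has margin at least $1/(4\Lambda)$, so it survives both the perturbation and the tolerance.

Call the mask *settled* if each check is in one of three conditions: it is untouched; it is satisfied by $z^{\mathbf a}$ and both its coordinates are removed; or it is violated and only its anchor is removed. A violated check is an acceptance check with $h_j-\langle m_j,z^{\mathbf a}\rangle=2$.

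For a settled mask, the mean of $s$ is still $z^{\mathbf a}$. Indeed, first condition on the removed anchors, which are independent of $s$. Each removed test then already has mean equal to its weight, so conditioning on the tests changes no mean. The covariance of $s$ remains at most $\gamma^2I$. Thus $B_j-A_j$ has variance at most $2\gamma^2\Lambda^2$, and the unremoved, unlocked coordinates are as follows.

| Coordinate | Residual | Distance |
|---|---|---|
| anchor of an untouched check | $R$ | $R$ |
| test of an untouched satisfied check | $R$ | between $R/\sqrt{1+2\gamma^2\Lambda^2}$ and $R$ |
| test of an untouched violated check | $R+2$ | more than $R+1$ |
| test of a violated check, anchor removed | $2$ | at least $\sqrt2/(\gamma\Lambda)$ |
| rejected literal | at least $2$ | at least $\sqrt2/\gamma$ |

While a check is untouched, the run selects from the first two lines. Removing the anchor of a violated check gives another settled mask.

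Otherwise the run removes one coordinate of a satisfied check. Removing both would increase the loss by exactly $R^2$. By the table and (3), the partner now has distance at most $\sqrt2\gamma\Lambda R\le15\gamma\Lambda^2$. Its removal would move the mean by at most $30\gamma\Lambda^3<1$, by (3) and (11). After that removal the mask would be settled, with all remaining residuals at least $2$. Every coordinate other than the partner therefore currently has residual at least $1$, and distance at least $1/(2\Lambda)$. Since $15\gamma\Lambda^2\le0.15/\Lambda$, the partner is removed next.

The phase ends when no check is untouched. Only the last two lines of the table remain, and their distances exceed $2R+1$. One coordinate has been removed from every pair, except for the pairs containing the $n$ acceptance tests when $\mathbf a$ is not a clique. This gives the stated counts. $\square$

### 5.4 Every good mask names a clique

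We now consider an arbitrary mask $E$ in any row. Set $z_g=1$ if the literal $s_g^+$ belongs to $E$, and $z_g=-1$ otherwise. Write $\operatorname{dec}(E)=\operatorname{dec}(z)$.

**Lemma 5.3 (Decoding a mask).** *If $\operatorname{dec}(E)$ is not a clique, then*
$$|E|\le\frac d2-n+5\gamma^2\Lambda^2L_w(E).\tag{15}$$

*Proof.* Let $L=L_w(E)$, and let $s$ be the state coordinates of the minimizer in (2). A check is *complete* if both of its coordinates belong to $E$. Define three counts:

- $n_0$ counts wires with no literal in $E$, and incomplete structural checks;
- $n_1$ counts wires with both literals in $E$, and locked coordinates in $E$;
- $n_2$ counts complete acceptance checks.

Every nonliteral pair has exactly one unlocked coordinate, so
$$|E|\le\frac d2-n+n_1+n_2-n_0 .\tag{16}$$

The two literal weights of a wire differ by at least $2$. Removing both contributes at least $2/\gamma^2$ to (9). By (4) and (11), at most $4\Lambda^2\gamma^2L/d^2\le\gamma^2L$ locked coordinates are removed. Hence $n_1\le2\gamma^2L$.

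Each literal weight is within $2\gamma^2\le1/(2\Lambda)$ of its sign. A faulty wire with a removed literal therefore contributes at least $1/(4\gamma^2\Lambda^2)$ to (9), through the literal of sign $z_g$. A complete check contributes the separate term
$$\bigl(h_j-\langle m_j,s\rangle\bigr)^2/\gamma^2 .$$
It follows that $(z,s)$ has at most $n_0+4\gamma^2\Lambda^2L$ faults.

If there are at most $n$ faults, Lemma 4.1(d) gives $\langle m_*,s\rangle\le0$. Each complete acceptance check then contributes at least $1/\gamma^2$, so $n_2\le\gamma^2L$. If there are more than $n$ faults, then $n_2\le n<n_0+4\gamma^2\Lambda^2L$. In both cases $n_2-n_0\le4\gamma^2\Lambda^2L$. Substitution in (16) proves (15). $\square$

## 6 Isolation, precision, and the exponent

*Proof of Theorem 1.2(ii).* Pad the input graph with isolated vertices so that $n=2^\ell$. For each $p$, choose $r$ uniformly from $\{1,\dots,\ell+1\}$, and put each vertex in $V_p$ independently with probability $2^{-r}$. Discard the trial if one of these sets is empty.

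Any fixed nonempty set $Z\subseteq V$ meets $V_p$ in exactly one vertex with probability at least $1/(8(\ell+1))$, by considering $r=\lceil\log_2|Z|\rceil+1$. Suppose that $i$ lies in a 4-clique. Apply this observation successively to the vertices that extend $(i)$, then $(i,a_1)$, and then $(i,a_1,a_2)$ toward a 4-clique. With probability $\Omega(\ell^{-3})$, the set $\{i\}\times V_1\times V_2\times V_3$ contains exactly one clique and the verifier construction succeeds. Assume this event.

For the row budget, choose $\gamma$ with
$$10^4K\Lambda^6\le\gamma^{-2}=O(K\Lambda^6).$$
Then $\kappa(H)=O(K\Lambda^{10})$ by (11). Choose the constant in $\Delta$ so that $\kappa(H)\le K\Delta$ and $d/\Delta\le n/2$. By Lemma 5.2 and (13), every run on row $i$ has loss at most $61\Lambda^2d$. The competing mask $E$ in this row has $|E|\ge d/2-n/2$ and
$$5\gamma^2\Lambda^2L_w(E)\le305\gamma^2K\Lambda^4d=3660\gamma^2K\Lambda^5n<n/2 .$$
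By Lemma 5.3, $\operatorname{dec}(E)$ is a clique.

For the layer budget, replace $K$ by $Kd$ in the choice of $\gamma$, and take
$$k=d\,(d/2-n)+n .$$
A layer run induces a run in each row. It cannot select a distance above $2R$ while a distance at most $R+1$ is available. By Lemma 5.2, every row supplies at least $d/2-n$ cheap steps, and row $i$ supplies $d/2$. The total loss after $k$ steps is thus at most $61\Lambda^2d^2$. If no competing mask decoded to a clique, summing (15) would bound the total number of removals strictly below $k-n/2$. This contradicts the budget, including its allowed shortfall.

It remains to obtain integer inputs. The entries of $X$ are read directly from the defining equations. The entries of $X$ and $W$ are polynomially bounded rationals with a polynomially bounded common denominator. Clear the denominators, and multiply $W$ by a further factor $u^{-16}$. All losses and saliencies are multiplied by the same number, which is at least $u^{-32}$. The condition number is unchanged, and tolerance $\tau\le1$ becomes tolerance at most $u^{32}$ in the original units. The inputs have $O(\log d)$ bits.

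Construction and decoding take time $n^{2+o(1)}$. We stop the pruning algorithm at its time bound, and test every decoded tuple directly, so there are no false positives. Repeating $O(\ell^3)$ times detects a 4-clique with probability at least $2/3$. Since $d=n^{1+o(1)}$, the total time is $n^{\sigma+o(1)}$. $\square$

## 7 Application to structured pruning and saliency evaluation

In 2-of-4 pruning, every consecutive group of four coordinates loses exactly two weights. The corresponding version of OBS minimizes over groups that have so far lost fewer than two [11].

**Corollary 7.1 (Structured masks).** *The row-budget statements of Theorem 1.2 hold for 2-of-4 pruning.*

*Proof.* Parts (i) and (iii) need only the restricted selection. For part (ii), form each group from two of the pairs in Section 5.1. At every step described in Lemma 5.2, the least distance is attained in a pair from which nothing has been removed. That coordinate is eligible, so the constrained run satisfies the same lemma. Lemma 5.3 applies to every mask. $\square$

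A single search module gives a lower bound for executing OBS at constant condition number.

**Proposition 7.2 (Runs and saliencies).** *Consider square layers with $\kappa(H)\le2$. If a run with tolerance one can be computed for every row in total time $O(d^\sigma)$, then $c_4\le\max\{\sigma,\omega\}$. Given one mask per row, the exponent for computing all saliencies to additive error one lies between $c_4$ and $\omega(2,1,1)$.*

*Proof.* Use one module, with $V_1=V_2=V_3=V$, $\theta=1$, and locked weights equal to $10$. Its width is $5n$ and $H=I+O^*(u^5)$. Repeat rows and rescale as above. With the zero weights as masks, (12) recovers $t_a$ from the saliencies for every edge $ia$. These numbers count the 4-cliques through each edge.

In a run, the first nonzero weight removed from row $i$ is a probe $a(i)$. If $i$ has neighbors, $a(i)$ maximizes $t_a$ among them. Thus $i$ lies in a 4-clique exactly when the common neighborhood of $i$ and $a(i)$ contains an edge. One $n\times n$ matrix product tests this for all $i$.

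For the upper bound, apply Lemma 3.1 with $\alpha=2$. One system for each row and surviving coordinate gives all the $v_j$, and $d$ further systems give the residuals. $\square$

## 8 The role of the benchmark

On our instances, a polynomial-time algorithm finds the good masks. Their difficulty comes from the work that OBS does in evaluating saliencies, and the verifier forces a competitor to reproduce the outcome of that work. If $c_4>\omega$, no choice of scores, column order, or subsequent reconstruction can supply the guarantees of Theorem 1.2(ii) within the time in (1). The reduction uses no fast matrix multiplication. A truly subquartic competitor that avoids fast matrix multiplication would therefore give such an algorithm for 4-clique as well.

Three boundaries remain. We do not close the interval between $c_4$ and $\omega+1$. The competitive lower bound needs condition number at least $\Delta$, so it does not cover constant condition number or constant relative damping. For total error, we use a global budget and lose a factor $d$ in the threshold; total error under equal row budgets is not covered.

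These are worst-case results. They leave room for fast methods to match OBS on trained networks. Unless 4-cliques can be found equally fast, a proof that they do so in every row must rely on properties of those networks that exclude the instances constructed here.
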